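# WHERE THE LINEAR LAW OF WEIGHTED DATA SELECTION ENDS: THE EXACT THRESHOLD IN $\ell_p$ REGRESSION FOR $p\ge 20$

Claude

*Autonomous unpublished manuscript*

**Abstract.** For least squares in $\mathbb R^d$, the worst-case risk ratio of the minimum-norm ERM trained on $n$ weighted points was recently shown to be $1+(2d-n)/d$ on the upper half $3d/2\le n\le 2d$ of the window left open by Hanneke, Moran, Shlimovich and Yehudayoff. We ask how far this linear law extends. On the upper half it persists, with a different slope, for every differentiable strictly convex loss whose one-dimensional ratio is finite. For the loss $|t|^p$ with $p>1$ it reads $F_p(d,n)=1+(2^{p-1}-1)(2d-n)/d$. No other cell of the window $d<n<2d$ obeys the law for all $p$, because an explicit dataset violates it whenever
$$(3d-2n)(3^{p-1}-1)>(2d-n)(2^{p-1}-1).$$
Our main result is that for $p\ge20$ this is the only obstruction: the law holds in every other cell. For every $p\ge2$ and even $d$ we also find $F_p(d,n)$ exactly in the strip $0\le 3d-2n\le d/4000$, which for $p\ge 20$ contains the transition to a second linear phase. The matching upper bound combines a structure theory for configurations with no positive circuit of more than three vectors with a dependent rounding.

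## 1. Introduction

**1.1. Weighted selection under a convex loss.** Call $\ell:\mathbb R\to[0,\infty)$ *admissible* if it is differentiable and strictly convex, with $\ell(0)=0$. For a finite multiset $D=\{(x_i,y_i)\}_{i=1}^N$ in $\mathbb R^d\times\mathbb R$ put
$$L_D(w)=\frac1N\sum_i\ell(y_i-\langle w,x_i\rangle),\qquad L_D^*=\min_w L_D(w).$$
A selector keeps at most $n$ points and gives them positive weights. The learner returns the minimiser of the weighted loss that has least Euclidean norm. This is the unique minimiser in the span of the selected features. Let $L_D^*(n)$ be the infimum of $L_D$ over the possible outputs, and set
$$F_\ell(d,n)=\sup_D L_D^*(n)/L_D^*,$$
reading $0/0$ as $1$. For $\ell(t)=|t|^p$ with $p>1$ we write $F_p$, and we abbreviate
$$\psi_1=2^{p-1}-1,\qquad \psi_2=3^{p-1}-1 .$$

**1.2. What is known, and the question.** Hanneke, Moran, Shlimovich and Yehudayoff [2] proved $F_2(d,d)=d+1$ and $F_2(d,2d)=1$, and asked in [3] about the window $d<n<2d$. Zhang [4] gave a lower bound from orthogonal simplex blocks and conjectured that it is exact. He confirmed this for $n=2d-1$ and in three small cells. The paper [1] proves
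$$F_2(d,n)=1+(2d-n)/d\qquad\text{for }3d/2\le n\le 2d .$$
Liu and Wang [5] prove the same formula and also settle the cell $(5,6)$.

In [1] the boundary $2n=3d$ is the place where a recursion stops, and Remark 25 there suggests that the formula continues below it. The boundary might therefore seem to be an artefact of the proof. We show that it is a real boundary once the loss may vary, and for large $p$ we find exactly how far it can be moved.

**1.3. Results.** Let $K_\ell$ be the supremum of $\min_i L_D(y_i/x_i)/L_D^*$ over one-dimensional datasets with nonzero features.

**Theorem 1 (Theorem A).** *If $\ell$ is admissible, $K_\ell<\infty$ and $3d/2\le n\le2d$, then*
$$F_\ell(d,n)=1+(K_\ell-1)\frac{2d-n}{d}.$$
*For $\ell(t)=|t|^p$ with $p>1$, one has $K_\ell=2^{p-1}$.*

By the *linear law* we mean the equality
$$F_p(d,n)=1+\psi_1\frac{2d-n}{d}.\tag{1}$$

**Theorem 2 (Theorem B).** *Let $d<n<2d$. For every $p>1$, the left side of (1) is strictly larger than the right side whenever*
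$$(3d-2n)\,\psi_2>(2d-n)\,\psi_1 .\tag{2}$$
*For $p\ge20$, the law (1) holds whenever (2) fails. Thus for $p\ge20$ it holds if and only if*
$$\frac nd\ \ge\ \frac32-\frac{\psi_1}{4\psi_2-2\psi_1}.$$

Since $\psi_2/\psi_1\to\infty$, a cell of the window obeys (1) for every $p$ if and only if $2n\ge3d$. That is precisely the range of [1]. The converse half of Theorem B follows from a bound that also describes the far side of the threshold.

**Theorem 3 (Theorem C).** *If $p\ge2$ and $0\le3d-2n\le d/4000$, then*
$$F_p(d,n)\le1+\max\Big\{\psi_1\frac{2d-n}{d},\ \psi_2\frac{3d-2n}{d}\Big\}.$$
*Equality holds if $d$ is even, or if the first term attains the maximum.*

Three comments on scope are in order.

*The examples are simple, and the work is in their optimality.* Our datasets are the blocks of [4] with residuals rescaled for $\ell_p$. Theorem A uses the induction of [1] and [5], once one sees that whitening is unnecessary. Theorem C needs a new argument. That induction pays for every three-point circuit it meets. Below the upper half the selector must give some of them up, although other data points may couple them to one another.

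*The constants are restrictions.* For $p<20$ we do not locate the end of the linear law. The numbers $20$ and $4000$ are not optimised.

*Zhang's conjecture is not settled.* At $p=2$, condition (2) is the known obstruction $3n<4d$, and Theorem C covers only a thin strip beyond [1].

**1.4. Related work.** We know of no published exact value in the window for $p\ne2$. For $p=2$, [5] bounds the loss on circuits by mean-zero mixtures of polytope vertices. That bound has no analogue for $p>2$, where the loss of such a mixture is unbounded even on a segment. We use biased mixtures instead. The resulting constant in Lemma 7 is the one familiar from $\ell_p$ column subset selection [9].

The configurations of Section 5 are the vector systems with $\operatorname{md}\le2$ studied by Boltyanski [7], and normal forms for special positive bases appear in [6]. Our exchange arguments imitate the alternating paths and blossoms of matching theory [10]. We prove all the structural facts we use.

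## 2. Preliminaries

**2.1. Rows and plans.** Let $U$ be the span of the features, and assume $U\ne0$, since otherwise every predictor is optimal. Let $w^*\in U$ minimise $L_D$, and put $\eta_i=y_i-\langle w^*,x_i\rangle$. Let $A$ be the span of the features with $\eta_i=0$, and let $V=U/A$. Each point with $x_i\notin A$ gives a *row* $v_i=x_i/\eta_i\in V$.

Stationarity gives $\sum_i\eta_i\ell'(\eta_i)v_i=0$, with positive coefficients. So the rows positively span $V$. For $q\in V^*=U\cap A^\perp$ put
$$r_v(q)=1-\langle q,v\rangle .$$
Passing from $w^*$ to $w^*+q$ multiplies the residual of row $v$ by $r_v(q)$ and leaves the other residuals unchanged.

**Definition 4.** A *configuration* is a finite family of nonzero vectors, called rows, that positively spans a space $V$. A *plan* consists of $q\in V^*$ and two sets of rows $T,S$ such that
$$r_v(q)=0\ \ (v\in T),\qquad r_v(q)\ge0\ \ (v\in S),\qquad \operatorname{span}T+\operatorname{pos}S=V .$$
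Its *surplus* is $|T|+|S|-\dim V$. The rows of $T$ are its *pins*.

**Lemma 5 (realisation).** *A plan of surplus at most $k$ gives $L_D^*(d+k)\le L_D(w^*+q)$.*

*Proof.* Move into $T$ the rows of $S$ with $r_v(q)=0$, and thin $T$ to a basis of its span. Adjoin points with $\eta_i=0$ whose features form a basis of $A$, and call the result $T'$. Then $|S|+|T'|\le d+k$, and the features of $T'$ are independent. Since $S$ positively spans modulo $T'$, there are $\lambda_i>0$ and reals $\tau_i$ with
$$\sum_{S}\lambda_ix_i/\eta_i+\sum_{T'}\tau_ix_i=0 .$$
Choose $z\in U$ with $\langle z,x_i\rangle=-\tau_i$ on $T'$. For small $\varepsilon>0$, the residual $\rho_i$ at $w^*+q+\varepsilon z$ equals $\varepsilon\tau_i$ on $T'$ and has the sign of $\eta_i$ on $S$.

Use the weights $\lambda_i/(\eta_i\ell'(\rho_i))$ on $S$ and $\tau_i/\ell'(\rho_i)$ on $T'$, with weight $1$ if $\tau_i=0$. They are positive and make the gradient vanish. The selected features span $U$, so the learner returns $w^*+q+\varepsilon z$. Let $\varepsilon\to0$. □

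**2.2. Circuits, vertices and rounding.** A *circuit* is a minimal set of rows with a strictly positive vanishing combination. Circuits of sizes two and three are *digons* and *triangles*. A *positive basis* is an inclusion-minimal positively spanning set. We use two standard facts.

- (P1) A set positively spans its linear span if and only if it is a union of circuits.
- (P2) If $-v$ is a strictly positive combination of $j$ independent rows, those rows and $v$ form a circuit of size $j+1$.

**Lemma 6 (contraction).** *Let $C$ be a circuit. The rows outside $\operatorname{span}C$ form a configuration in $V/\operatorname{span}C$. A plan for it lifts to a plan for $V$ whose surplus is larger by one, with the same values $r_v$ on those rows and $r_v=1$ on the others.*

*Proof.* Add $C$ to $S$. It positively spans a space of dimension $|C|-1$. □

**Lemma 7 (a random vertex).** *Let $W\subseteq V^*$ have dimension $m$. Let $\mathcal R$ be a set of rows for which $Q=\{q\in W:r_v(q)\ge0\text{ for all }v\in\mathcal R\}$ is bounded. Then some random vertex $q$ of $Q$ satisfies $\mathbb E\,r_v(q)^p\le(m+1)^{p-1}$ for all $v\in\mathcal R$.*

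*Proof.* Write $0=\sum_{j=0}^m\lambda_jq_j$ as a convex combination of vertices. Choose $q_j$ with probability proportional to $\lambda_j^p$. The numbers $\lambda_jr_v(q_j)$ are nonnegative with sum $1$, so their $p$-th powers sum to at most $1$. Also $\sum_j\lambda_j^p\ge(m+1)^{1-p}$. □

Each vertex of $Q$ is *pinned* by $m$ rows of $\mathcal R$: they are independent on $W$, and $r_v$ vanishes at the vertex for each of them.

**Lemma 8 (dependent rounding [8]).** *Given $\pi_1,\dots,\pi_J\in[0,1]$, there is a random set of at least $\lfloor\sum\pi_j\rfloor$ indices that contains each $j$ with probability $\pi_j$, and each pair $i\ne j$ with probability at most $\pi_i\pi_j$.*

*Proof.* While two coordinates are fractional, add $(\delta,-\delta)$ to them. Here $\delta$ has mean zero and takes the two extreme values that keep both coordinates in $[0,1]$. This preserves the sum and the means, and increases no expected pairwise product. Round the last fractional coordinate with a coin. □

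## 3. The lower bound

Both constructions follow [4]. A large shift of the optimum penalises every selection that loses rank.

**Proposition 9.** *For admissible $\ell$ and $d\le n\le2d$, one has $F_\ell(d,n)\ge1+(K_\ell-1)(2d-n)/d$.*

*Proof.* Take a one-dimensional dataset from the definition of $K_\ell$, with ratio $K'$. Replace each label $y$ by $y+Mx$, and put one copy on each coordinate axis. Every selected objective separates over the axes.

If an axis receives no point, that coordinate of the output is $0$, and the loss tends to infinity with $M$. Otherwise at least $2d-n$ axes receive exactly one point, which is interpolated. Each such axis adds at least $(K'-1)L_D^*/d$ to the loss. □

**Proposition 10.** *For $p>1$, $d\le n\le 2d$ and every integer $0\le t\le d/2$,*
$$F_p(d,n)\ge1+\frac{2d-n-t}{(d-2t)/\psi_1+t/\psi_2}.\tag{3}$$

*Proof.* Split $\mathbb R^d$ into $d-2t$ coordinate lines and $t$ coordinate planes. On a line use the features $\pm e_1$ and the centre $M$. On a plane use $e_1,e_2,-e_1-e_2$ and the centre $(M,2M)$. In a block of dimension $r$, give the feature $x$ the label $\langle\text{centre},x\rangle+a_r$, where $a_r>0$ and $(r+1)a_r^p=1/\psi_r$.

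The residuals in a block always sum to $(r+1)a_r$. So its centre is optimal, with total loss $1/\psi_r$.

If a block receives fewer than $r$ points, its output lies in their span, and the loss tends to infinity with $M$. If it receives exactly $r$ points, they are interpolated and the remaining residual is $(r+1)a_r$. The total loss of the block then rises by $(r+1)a_r^p\psi_r=1$. When every block receives at least $r$ points, at most $n-d$ of the $d-t$ blocks can receive more. So the total loss rises by at least $2d-n-t$. □

**Corollary 11.** *If $p>1$, $d<n<2d$ and (2) holds, then $F_p(d,n)>1+\psi_1(2d-n)/d$.*

*Proof.* Take $t=1$ in (3), and put $j=2d-n$. The inequality $(j-1)/(d-2+\psi_1/\psi_2)>j/d$ rearranges to $(2j-d)\psi_2>j\psi_1$, which is (2). □

For example, the cell $(3,4)$ satisfies the linear law at $p=2$ by [4], but violates it for every $p>2$.

## 4. Theorem A

*Proof of Theorem 1.* The lower bound is Proposition 9. For the upper bound put $k=n-d\ge d/2$, and contract circuits of size at least three for as long as any exist. After $t$ contractions the dimension is $m\le d-2t$. In particular $t\le k$.

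At the end every row has an opposite row. Choose a basis of rows, together with their opposites. By (P2), every row lies on one of these $m$ lines. On the remaining parameter space the loss therefore separates:
$$L_D(w^*+q)=L_0+\sum_{a=1}^mL_a(q_a).$$
Here $L_0\ge0$, and each $L_a$ is a multiple of the loss of a one-dimensional dataset minimised at $0$.

Put $j=\max\{0,m-k+t\}$. On each of the $j$ lines with the smallest $L_a(0)$, pin the best single row. On every other line keep a digon and set $q_a=0$. By Lemma 6 this gives a plan of surplus at most $k$.

If $j=0$, the excess loss is zero. Otherwise it is at most $(K_\ell-1)(j/m)L_D^*$, and
$$\frac jm\le1-\frac{k-t}{d-2t}\le1-\frac kd,$$
because $2k\ge d$. Lemma 5 gives the bound.

For $\ell(t)=|t|^p$, Lemma 7 with $m=1$ gives $K_\ell\le2^{p-1}$; if a point has zero residual, the ratio is $1$. The dataset $\{(1,1),(-1,1)\}$ attains this value. □

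## 5. Configurations without large circuits

Throughout this section we assume:

> **(H)** Every circuit has at most three rows, and no two rows lie on the same ray.

By (P2), the negative of a row is then never a strictly positive combination of three or more independent rows.

**5.1. Books and cells.** A *book* consists of $t\ge1$ triangles that share one row, the *spine*, and are otherwise disjoint. Deleting the spine leaves $t$ pairs, the *pages*. A book with one page is a *lone triangle*.

**Lemma 12.** *A positive basis $B$ is a disjoint union of digons and books, and contains no other circuits. A union of $j$ of its circuits with $s$ rows in all has rank $s-j$, and its span contains no other row of $B$.*

*Proof.* Let $B_0\subseteq B$ be a union of circuits. By (P1) and minimality, $\operatorname{span}B_0$ contains no other row of $B$. Let $C\subseteq B$ be a circuit not contained in $B_0$. Modulo $\operatorname{span}B_0$, the rows of $C\setminus B_0$ are nonzero and have a positive relation, so there are at least two of them. Their rank there is $|C\setminus B_0|-1$, since among three positively dependent vectors on a line one would be redundant.

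Hence a digon meets no other circuit, and two triangles share at most one row. A triangle cannot meet two other circuits in different rows, since exactly one of its rows would lie outside their union. This gives the decomposition. Adding the circuits one at a time gives the rank formula. □

The *cells* of $B$ are its digons, its lone triangles, and the pages of its books with at least two pages. For a cell $X$, let $W_X\subseteq V^*$ be the annihilator of $B\setminus X$. By Lemma 12 it has dimension $|X|-1$, and every row of $X$ is nonzero on it.

By Carathéodory's theorem and (H), every row $v$ has a representation
$$-v=cb+c'b',\qquad b,b'\in B,\quad c>0,\quad c'\ge0 .\tag{4}$$
So $v$ is nonzero on at most two spaces $W_X$. If it is nonzero on two, we say that it *joins* the two cells. One of them then contains $b$, and the other contains $b'$.

Call $B$ *tight* if it has minimum cardinality and, subject to that, as few lone triangles as possible.

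**Lemma 13.** *In a tight basis a row can join only two lone triangles, or a lone triangle and a page of a two-page book, or the two pages of one two-page book.*

*Proof.* Let $v$ join two cells as in (4), and suppose that the cell $X$ containing $b$ is a digon or a page. The set $B\setminus X$ positively spans a hyperplane, and $b$ and $v$ lie on opposite sides of it. So $B'=(B\setminus X)\cup\{b,v\}$ is again a positive basis of minimum cardinality. It contains the triangle $\{v,b,b'\}$.

Let $C'$ be the circuit of $B$ through $b'$. By Lemma 12 applied to $B'$, it is a triangle that meets no other circuit of $B\setminus X$. Either $X$ and the cell of $b'$ are the two pages of a two-page book, or $C'$ is lone in $B$. In the latter case $C'$ is no longer lone in $B'$. Tightness then requires that deleting $X$ created a new lone triangle, so $X$ is a page of a two-page book. □

**5.2. Options and links.** Fix a tight basis $B$. Call a two-page book *rotating* if some row joins its two pages. Such a book yields independent rows $b_0,b_1,b_2$, with $b_0$ the spine. It also yields rows $v_{01},v_{02},v_{12}$, where $v_{ij}$ is a strictly negative combination of $b_i$ and $b_j$.

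Any $b_i$ can serve as the spine: keep $b_0,b_1,b_2$ and the two rows $v_{ij}$ that involve $i$. This gives another tight basis and does not change the spaces of cells outside the book. Let $W_i$ be the line that annihilates the rest of $B$ and both $b_j$ with $j\ne i$. It is the space of a page whenever the spine is not $b_i$.

The *options* are the spaces $W_X$ of the cells of $B$, together with the third line of each rotating book. We identify an option with its cell. A *link* is a row that is nonzero on two options.

**Lemma 14.** *No row is nonzero on three options. A link joins two lone triangles, or a lone triangle and an option of a two-page book, or two options of one rotating book. On a lone triangle $Y$ that it joins, it restricts to $-cb$ for some $b\in Y$ and $c>0$.*

*Proof.* Any two options are cells of a common tight basis. So are any three, unless they are the three options of one rotating book. By (4) and Lemma 13, it remains to exclude a row $v$ that is nonzero on $W_0,W_1,W_2$.

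With spine $b_0$, such a row satisfies $-v=cx+c'x'$, where $x\in\{b_1,v_{01}\}$ and $x'\in\{b_2,v_{02}\}$. Hence $-v=\sum\alpha_ib_i$ with $\alpha_0\le0$, and $\alpha_0\ne0$ because $v$ is nonzero on $W_0$. By symmetry every $\alpha_i$ is negative. So $-v$ is a strictly positive combination of $v_{01},v_{02}$, and likewise of $v_{01},v_{12}$.

This is impossible, because the three rows $v_{ij}$ are independent. Indeed, their determinant in the basis $(b_i)$ is a sum of two nonzero terms of the same sign. □

**5.3. Lone triangles.** A *grid* is a set of nine rows that spans a four-dimensional space and can be positively rescaled to an array $(a_{ij})_{i,j\le3}$ whose horizontal and vertical sums all vanish. In a grid,
$$a_{11}=a_{22}+a_{23}+a_{32}+a_{33},\tag{5}$$
and the four vectors on the right are independent. The same holds for every entry.

**Lemma 15.** *Let $Y$ be a lone triangle and $b\in Y$. Suppose that some link restricts to a negative multiple of $b$ on $W_Y$. Then one of the following holds.*

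*(a) Some $z\in W_Y$ has $\langle z,b\rangle<0$ and $\langle z,x\rangle\ge0$ for every other row $x$.*

*(b) $Y$ and a second lone triangle $Y'$ lie in a grid, and every row outside this grid lies in the span of $B\setminus(Y\cup Y')$.*

*Proof.* Rotate so that the link $v$ joins two cells, and write $-v=cb+c'b'$. Put $P=\operatorname{span}(B\setminus Y)$, so that $V=\operatorname{span}Y\oplus P$. By (4), each row lies in $\operatorname{span}Y$, lies in $P$, or is *mixed*. A mixed row is a strictly negative combination of one row of $Y$ and one row of $B\setminus Y$. In particular, no row other than $b$ restricts to a positive multiple of $b$ on $W_Y$.

*The grid appears.* Suppose that (a) fails. By Farkas' lemma and Carathéodory's theorem, $b\equiv\alpha x+\alpha'x'\pmod P$, where $\alpha,\alpha'>0$ and the rows $x,x'$ are independent modulo $P$. The vector $u=v/c+\alpha x+\alpha'x'$ lies in $P$. If $u\ne0$, write $-u$ as a strictly positive combination of independent rows of $B\setminus Y$. This expresses $-v$ through at least three independent rows, contrary to (H). So $u=0$.

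The $P$-component of $u=0$ is a positive relation among at most three rows of $B$, one of which is $b'$. By Lemma 13, $b'$ is not in a digon. So $x$ and $x'$ are both mixed, and this relation is supported on a triangle $Y'$. The other component of $u=0$ is a positive relation on $Y$.

Take $v/c,\alpha x,\alpha'x'$ as the third horizontal line of an array. Take their negated components in $\operatorname{span}Y$ and $\operatorname{span}Y'$ as the first two. This is a grid.

*The grid is isolated.* Suppose that a representation (4) involves exactly one row of $Y\cup Y'$. Substituting (5) for that row expresses the negative of a row through at least four independent rows, contrary to (H). The same argument shows that the triangle $Y'$ has no spine shared with another page, so it is lone.

It remains to consider a row $y$ with $-y=\gamma a+\gamma'a'$, where $a,a'$ are distinct entries and $\gamma\ge\gamma'>0$. If they share no line of the array, say $a=a_{11}$ and $a'=a_{22}$, then (5) again contradicts (H). Otherwise we may assume by symmetry that $a=a_{12}$ and $a'=a_{13}$. Then
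$$-y=(\gamma-\gamma')a_{12}+\gamma'a_{21}+\gamma'a_{31}.$$
These three entries are independent, so (H) forces $\gamma=\gamma'$. Hence $y$ lies on the ray of $a_{11}$ and belongs to the grid. □

From now on we treat each grid as a single object. The words "lone triangle", "option" and "link" will refer only to the part of the configuration outside the grids.

## 6. The rounding closes below the upper half

Fix $p\ge2$ and $0\le\theta\le1/4000$, and put
$$\kappa=\frac{1-\theta}2,\qquad \Gamma=\max\{(1-\kappa)\psi_1,\ \theta\psi_2\}.$$
Note that $\Gamma\ge\psi_1/2$.

**Proposition 16.** *Every configuration has a random plan whose surplus is always at most $\lceil\kappa\dim V\rceil$, and which satisfies $\mathbb E|r_v(q)|^p\le1+\Gamma$ for every row $v$.*

The proof occupies this section. We induct on $\dim V$, the case $V=0$ being trivial. A circuit with at least four rows can be contracted by Lemma 6, because $1+\lceil\kappa(m-3)\rceil\le\lceil\kappa m\rceil$ for every $m$.

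We may also keep only one longest row on each ray. Indeed, for $0<\gamma\le1$ we have $r_{\gamma v}=(1-\gamma)+\gamma r_v$, so the bound for $\gamma v$ follows by convexity.

Thus we may assume (H). Fix a tight basis $B$, and let $\sigma$ be its number of circuits. Keeping all of $B$ at $q=0$ has surplus $\sigma$. We reduce the surplus by *dropping* options and grids.

**6.1. Four ways to drop.** Call a lone triangle $Y$ *heavy* if some link restricts on $W_Y$ to $-cb$ with $b\in Y$ and $c>3/4$. Otherwise call it *light*. Each option or grid $X$ is assigned a point $q_X$, together with pins.

**(M1) A one-dimensional option.** Apply Lemma 7 on its line, using all rows. Then $r_v(q_X)\ge0$ and $\mathbb E\,r_v(q_X)^p\le1+\psi_1$ for every row. Fix one pin for each of the two endpoints.

**(M2) A light triangle.** Apply Lemma 7 on $W_Y$, using only the rows that are not links. These include the rows of $Y$. They satisfy $r_v(q_Y)\ge0$ and $\mathbb E\,r_v(q_Y)^p\le1+\psi_2$, and no pin is a link.

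**(M3) A heavy triangle.** Let $Q$ be the polygon in $W_Y$ on which all $r_v$ are nonnegative, and take $b,c$ from the definition of heaviness. On $Q$ the link gives $1+c(1-r_b)\ge0$, so $r_b\le7/3$.

Move from $0$ in the direction $z$ of Lemma 15(a) to the boundary of $Q$. There $r_v\le1$ for every $v\ne b$. Then move to the nearer endpoint $q_Y$ of an edge through this point. A nonnegative affine function on a segment at most doubles under such a move. So
$$0\le r_b(q_Y)\le7/3,\qquad 0\le r_v(q_Y)\le2\quad(v\ne b).$$
Fix two pins for the vertex $q_Y$.

**(M4) A grid.** Let $Y$ be one of its two triangles in $B$, and take a line through $0$ in $W_Y$. Go to the nearer endpoint of the segment on which all $r_v$ are nonnegative. Only the nine rows of the grid change, and they satisfy $0\le r_v\le2$. One of them, say $a_{11}$, has $r_v=0$. By (5), this pin and the four opposite entries can replace the six rows that $B$ has in the grid.

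If a pin of an option is a link, call the other option that it joins a *partner*. By Lemma 14, only heavy triangles and options of two-page books have partners. A heavy triangle has at most two. The options of a two-page book have at most six lone triangles as partners in all, and any other partner of theirs belongs to the same book.

**Lemma 17.** *Let $\mathcal D$ be a set of options and grids such that:*

- *it omits at least one page of every book with three or more pages;*
- *it contains at most one option of each two-page book;*
- *it contains no partner of any of its members.*

*Then $q=\sum_{X\in\mathcal D}q_X$ is the point of a plan of surplus $\sigma-|\mathcal D|$.*

*Proof.* Each grid lies in a direct summand that no other row involves, and is handled by (M4). For the options, rotate so that each member of $\mathcal D$ is a cell, and delete these cells from $B$. What remains is a union of circuits. By Lemma 12 its annihilator is $\bigoplus W_X$, the sum running over the deleted cells.

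The pins of $X$ form a basis of $W_X^*$ and vanish on the other summands. So they have $r_v(q)=0$, and together they complete the span. Each cell $X$ has been replaced by $|X|-1$ pins. □

**6.2. How often to drop.** Define the *demand* of a digon, book or grid as its number of circuits in $B$ minus $\kappa$ times its rank:

| Part | Demand |
|---|---|
| digon | $1-\kappa$ |
| lone triangle | $\theta$ |
| grid | $2\theta$ |
| two-page book | $(1+3\theta)/2$ |
| book with $t\ge3$ pages | $t-\kappa(t+1)$ |

The demands sum to $\sigma-\kappa\dim V$. We create *slots* whose probabilities sum to at least this much, and choose a set of slots by Lemma 8. Each chosen slot drops one option or grid. At least $\lfloor\sigma-\kappa\dim V\rfloor$ are then dropped, so Lemma 17 gives surplus at most $\lceil\kappa\dim V\rceil$. All further random choices are independent of one another and of the rounding.

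Each digon and each grid gets one slot, with probability equal to its demand. A book with $t\ge3$ pages gets $t-1$ slots of probability $(t-\kappa(t+1))/(t-1)\le1$. These are assigned to its pages by a uniformly random injection, so each page is dropped with probability at most $1-\kappa$.

Let $g$ be the number of two-page books and $h$ the number of heavy triangles.

*Case I: $5\theta h\le g$.* No heavy triangle is dropped, and neither is any lone triangle that is a partner of an option of a two-page book. Every other light triangle gets a slot of probability $\theta$. Each two-page book gets a slot of probability $0.71$, which drops one of its two or three options uniformly at random. These last slots cover the remaining demand, since
$$\theta h+6\theta g+\tfrac12(1+3\theta)g\le0.71\,g .$$

*Case II: $5\theta h>g$.* No option of a two-page book is dropped. On the heavy triangles, the partner relation is a digraph of out-degree at most two. Every subgraph therefore has a vertex of degree at most four, so the graph is $5$-colourable. Choose a set $I$ of at least $h/5$ heavy triangles, none of which is a partner of another.

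No heavy triangle outside $I$ is dropped, and neither is any partner of a member of $I$. Every other light triangle gets a slot of probability $\theta$. Each member of $I$ gets a slot of probability $20\theta$. These last slots cover the remaining demand, since $g<25\theta|I|$ gives
$$\theta h+2\theta|I|+\tfrac12(1+3\theta)g\le(5+2+13)\,\theta|I| .$$

In both cases every outcome satisfies the hypotheses of Lemma 17.

**6.3. The cost to each row.** We need one numerical estimate.

**Lemma 18.** *For $9/4\le a\le3$, one has $\theta a^p\le10^{-9}a^{20}\,\Gamma$. In particular,*
$$\theta(9/4)^p\le0.012\,\Gamma,\quad \theta(7/3)^p\le0.023\,\Gamma,\quad \theta(11/4)^p\le0.62\,\Gamma,\quad \theta\,3^p\le3.5\,\Gamma .$$

*Proof.* For $p\ge20$, use $\theta\le\Gamma/\psi_2$. The function $a^p/(3^{p-1}-1)$ decreases in $p$, and $3^{19}-1>10^9$.

For $2\le p\le20$, use $\theta\le1/4000\le\Gamma/(2000\psi_1)$. The function $a^p/(2^{p-1}-1)$ is log-convex in $p$, so it suffices to check the endpoints. These follow from $2000(2^{19}-1)>10^9$ and $(9/4)^{18}>5\cdot10^5$. □

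Put $\Delta_v=\mathbb E|r_v(q)|^p-1$. We must show $\Delta_v\le\Gamma$.

*Rows that are not links.* Such a row is affected by at most one option or grid.

- For a one-dimensional option, the dropping probability is at most $1-\kappa$. So $\Delta_v\le(1-\kappa)\psi_1$.
- For a light triangle, $\Delta_v\le\theta\psi_2$.
- For a heavy triangle or a grid, $\Delta_v\le20\theta(7/3)^p\le0.46\,\Gamma$.

*Links within a rotating book.* The two options are never dropped together. One of them is dropped with probability at most $\frac23\cdot0.71<\frac12$. So $\Delta_v\le\psi_1/2$.

Every other link involves a lone triangle $Y$. Write $\xi=r_v(q_Y)-1$ for the change caused by dropping $Y$. Changes caused by different options add. If $Y$ is heavy, then $|\xi|\le1$.

If $Y$ is light, then $\xi=c(1-r_b)$, where $0<c\le3/4$, $r_b\ge0$ and $\mathbb E\,r_b^p\le3^{p-1}$. For $a\ge0$ we have $-\frac34r_b\le a+\xi\le a+\frac34$, and hence
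$$\mathbb E|a+\xi|^p\le(a+\tfrac34)^p+\tfrac13(9/4)^p .\tag{6}$$
Since $p\ge2$, it follows that $\mathbb E|1+\xi|^p\le(9/4)^p$. This last bound also holds when $Y$ is heavy.

*Links between a two-page book and a lone triangle.* The option of the book is dropped with probability at most $0.355$. If the triangle is heavy, only one of the two options is ever dropped, and the bounds for rows that are not links apply.

Suppose that the triangle is light. Let $R\ge0$ be the value of $r_v$ when only the option of the book is dropped. Then $\|R\|_p\le2$, so (6) and Minkowski's inequality give
$$\mathbb E|R+\xi|^p\le(11/4)^p+\tfrac13(9/4)^p .$$
By Lemma 8, both options are dropped with probability at most $0.355\,\theta$. Therefore
$$\Delta_v\le0.355\,\psi_1+\theta(9/4)^p+0.355\,\theta\big((11/4)^p+\tfrac13(9/4)^p\big)\le(0.71+0.012+0.23)\,\Gamma\le\Gamma .$$

*Links between two lone triangles.* Put $Z=\max\{1,r_b/3\}$ for a light triangle and $Z=1$ for a heavy one. In both cases
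$$\tfrac34-\tfrac94Z\le\xi\le1 .$$
Let $\xi',Z'$ be the corresponding quantities for the second triangle. Since $Z+Z'\le ZZ'+1$, we obtain $|1+\xi+\xi'|\le3ZZ'$.

A light triangle has $\mathbb EZ^p\le4/3$. So for either kind of triangle, the dropping probability times $\mathbb EZ^p$ is at most $20\theta$. Independence and Lemma 8 now give
$$\Delta_v\le40\,\theta(9/4)^p+400\,\theta^2\,3^p\le(0.48+0.35)\,\Gamma\le\Gamma .$$

By Lemma 14 there are no other rows. This proves Proposition 16. □

## 7. Theorems B and C

*Proof of Theorem 3.* Put $k=n-d$ and $\theta=(3d-2n)/d$, so that $\kappa=k/d$. Apply Proposition 16 to the rows of a dataset. Since $\dim V\le d$, every resulting plan has surplus at most $k$. The residuals are multiplied by the factors $r_v(q)$, so
$$\mathbb E\,L_D(w^*+q)\le(1+\Gamma)L_D^* .$$
Some plan does at least as well as this average, and Lemma 5 gives the upper bound.

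In (3), the choice $t=0$ attains the first term of the maximum. For even $d$, the choice $t=d/2$ attains the second. □

*Proof of Theorem 2.* The first assertion is Corollary 11. Let $p\ge20$, and suppose that (2) fails. If $2n\ge3d$, apply Theorem 1.

Otherwise put $\theta=(3d-2n)/d>0$. The failure of (2) says that $\theta\psi_2\le\frac12(1+\theta)\psi_1$, which is equivalent to
$$\theta\le\frac{\psi_1}{2\psi_2-\psi_1}.$$
We have $\psi_2/\psi_1\ge(3/2)^{p-1}\ge(3/2)^{19}>2200$, so $\theta<1/4000$. Theorem 3 therefore applies. Its first term attains the maximum, which gives (1). □

## 8. Verification and limits

The proofs are ordinary mathematics and have not been formalised. Their only numerical inputs are the explicit inequalities in Sections 6 and 7.

The restriction on $p$ in Theorem B comes from the factor $20$ in Case II. A link between two heavy triangles can have its residual tripled with probability of order $(20\theta)^2$, so our scheme needs $\theta$ to be small. We do not know whether (2) is the only obstruction for every $p\ge2$. For odd $d$ beyond the threshold, we have the bounds of Proposition 10 and Theorem C but not the exact value.

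## Acknowledgement of provenance

The selection problem is due to Hanneke, Moran, Shlimovich and Yehudayoff [2, 3], and the shifted block datasets to Zhang [4]. The contraction of circuits and the reduction to independent lines come from [1, 4, 5]. Dependent rounding is due to Srinivasan [8]. The contributions here are the extension of the upper-half law to other losses, the use of tight bases and links to give up coupled triangles, and the resulting exact threshold and second phase. References [6]–[10] are cited for attribution only and were not consulted directly.

## References

[1] Korea Superintelligence Labs, *The upper half of the weighted data-selection gap: $F_w(d,n)=1+(2d-n)/d$ for $2n\ge3d$*, manuscript, 3 September 2026.

[2] S. Hanneke, S. Moran, A. Shlimovich and A. Yehudayoff, *Data Selection for ERMs*, arXiv:2504.14572 (2025).

[3] S. Hanneke, S. Moran, A. Shlimovich and A. Yehudayoff, *Open Problem: Data Selection for Regression Tasks*, PMLR **291** (COLT 2025), 6225–6229.

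[4] G. Zhang, *Exact Risk Ratios for Weighted Data Selection in Linear Regression*, arXiv:2608.28007, version of 2 October 2026.

[5] Z. Liu and H. Wang, *Weighted Data Selection: Sharp Upper-Half and Five-Dimensional Laws*, arXiv:2610.00101 (2026).

[6] D. Cornaz, S. Kerleau and C. W. Royer, *A characterization of positive spanning sets with ties to strongly connected digraphs*, arXiv:2411.08994.

[7] V. Boltyanski, *Solution of the illumination problem for bodies with md M = 2*, Discrete Comput. Geom. **26** (2001), 527–541.

[8] A. Srinivasan, *Distributions on level-sets with applications to approximation algorithms*, FOCS 2001, 588–597.

[9] C. Dan, H. Wang, H. Zhang, Y. Zhou and P. Ravikumar, *Optimal Analysis of Subset-Selection Based $L_p$ Low-Rank Approximation*, NeurIPS 2019.

[10] J. Edmonds, *Paths, trees, and flowers*, Canad. J. Math. **17** (1965), 449–467.
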